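# Limits on Parallelizing Hierarchical Agglomerative Clustering with Shallow Dendrograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Agglomerative Clustering (HAC) can be scaled to very large inputs by merging all reciprocal nearest neighbors at once. However, this algorithm, called RAC, can take $\Omega(n)$ rounds on $n$ points even when the dendrogram has height $\log n$. In this paper, we ask how much better any exact algorithm can do. For average and Ward's linkage and height $h\ge 3\log n$, we prove unconditionally that an algorithm making polynomially many linear comparisons per round needs $\Omega(\sqrt{nh}/\log n)$ rounds. We also show that $O(\sqrt{nh})$ rounds suffice if computation between rounds is free. When computation is counted, the barrier is higher. For complete, average, weighted average and Ward's linkage, an input of height $(1+o(1))\log n$ can simulate $n/\mathrm{polylog}\,n$ steps of a random access machine. Hence polynomial work and depth $n^{1-\epsilon}$ on such inputs would give a polynomial parallel speedup for every sequential algorithm.

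## 1 Introduction

HAC builds a tree over a data set by joining the two closest clusters until one is left. As defined, it takes $n-1$ consecutive steps, and its use on large data depends on how many of them can be overlapped.

Sumengen et al. (2021) overlap them with Reciprocal Agglomerative Clustering (RAC), which they run on a billion points. RAC needs at least as many rounds as the height of the dendrogram, and they consider whether height characterizes the parallelism of an input. They prove that RAC attains the height on *stable* trees (their Theorem 5). They also give points on a line with height $\log n$ that cost RAC $\Omega(n)$ rounds (their Theorem 4). That example defeats only RAC: its dendrogram is the balanced tree on the sorted points, which is easy to write down in parallel. It leaves open whether a better algorithm finishes in $h\cdot\mathrm{polylog}\,n$ rounds on every input of height $h$.

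Later work gives some reason for this hope. Low height yields near-linear sequential time for average linkage on graphs (Bateni et al., 2024), and low parallel depth for approximate centroid and Ward's linkage in low dimensions (Bateni et al., 2025). In the other direction, average linkage on graphs is P-complete (Dhulipala et al., 2022). That theorem does not restrict the height. It is also consistent with depth such as $\sqrt n$ and polynomial work. Dhulipala et al. raise the question of sublinear depth and answer it for approximate HAC.

We review HAC in Section 2. In Section 3 we describe a way to program it, and in Section 4.1 we prove that HAC executes these programs while keeping its dendrogram shallow (Theorem 2). We then give our results.

1. For average and Ward's linkage, the number of rounds of linear comparisons needed at height $h$ is $\sqrt{nh}$, up to a factor $O(\log n)$ (Theorems 4 and 5). To our knowledge, this is the first unconditional polynomial lower bound on rounds for HAC that allows polynomially many processors and arbitrary strategies.
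2. With polynomial work, RAC's linear worst case cannot be improved by a factor $n^\epsilon$, even at height $\log n+\log\log n+4$, unless all sequential computation has a polynomial parallel speedup (Theorem 7).
3. Both lower bounds hold for Euclidean inputs, and with the stability condition satisfied up to a factor $1+1/n$ (Theorem 8).

## 2 Hierarchical Agglomerative Clustering

The input is a matrix $d$ of positive dissimilarities between $n$ points. A *run* of HAC starts from singletons, with $W(\{a\},\{b\})=d(a,b)$, and repeatedly merges a pair of clusters minimizing the linkage $W$. Ties are broken arbitrarily. We write $h(A)$ for the height of the merge tree of a cluster $A$.

An input has *height at most $h$* if the dendrogram of every run does. An algorithm is correct if it returns the dendrogram of some run. Our lower bounds therefore do not depend on a tie-breaking rule. Logarithms are to base 2.

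Suppose $A$ and $B$ merge and $C$ is a third cluster. Name $A$ and $B$ so that $x=W(A,C)\le y=W(B,C)$. Let $z=W(A,B)$, so that $z\le x$, and let $\nu=|A|+|B|+|C|$. The usual reducible update formulas (Lance and Williams, 1967) take the form

$$W(A\cup B,C)=x+p\,(y-x)+q\,(x-z), \tag{1}$$

where $p$ and $q$ depend only on the three sizes.

**Table 1: Coefficients in (1).**

| Linkage | $p$ | $q$ |
|---|---|---|
| Single | $0$ | $0$ |
| Complete | $1$ | $0$ |
| Average | $\lvert B\rvert/(\lvert A\rvert+\lvert B\rvert)$ | $0$ |
| Weighted average | $1/2$ | $0$ |
| Ward | $(\lvert B\rvert+\lvert C\rvert)/\nu$ | $\lvert C\rvert/\nu$ |

**Definition 1.** A linkage of the form (1) is *blocking* if $1/\nu\le p\le1$ and $0\le q\le 1$ for all sizes.

Every linkage in Table 1 except single linkage is blocking. Let $S(A,B)$ be the sum of $d$ over $A\times B$, and $S(A)$ its sum over unordered pairs in $A$. We will use the standard closed forms

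$$W_{\rm avg}(A,B)=\frac{S(A,B)}{|A||B|},\qquad W_{\rm Ward}(A,B)=\frac{2}{|A|+|B|}\Big(S(A,B)-\frac{|B|}{|A|}S(A)-\frac{|A|}{|B|}S(B)\Big). \tag{2}$$

**Definition 2.** A *$(P,\Delta)$-test algorithm* proceeds in rounds. In each round it chooses at most $P$ polynomials of degree at most $\Delta$ in the entries of $d$, and learns their signs. It may use randomness and unlimited computation between rounds.

By (2), RAC with average or Ward's linkage is an $(n^3,1)$-test algorithm. The model also allows speculation, pointer jumping, and comparisons between sets that never become clusters.

Some further results on parallel HAC are known. Single linkage has polylogarithmic depth (see Dhulipala et al., 2024), so it must be excluded. Greenlaw and Kantabutra (2008) prove that a bottom-up clustering problem is complete for comparator circuits. Hardness for that class also holds for average linkage on trees (Bateni et al., 2024) and for centroid linkage in $\mathbb R^n$ (Bateni et al., 2025). These statements, like P-completeness, are evidence against polylogarithmic depth and do not identify an exponent.

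## 3 Clique Programs

We first define an idealized merging process, and then build gadgets for it.

**Definition 3.** A *program* is a graph on $N$ points. Each edge has a *weight* $\theta\in[1/2,3/2]$ and a *rank* $(\tau,s)$, made of a *slot* $\tau\in\{1,\dots,m\}$ and a *step* $s\in\{1,\dots,\sigma\}$. The three edges of any triangle must have the same slot.

It follows that all edges of a clique have the same slot. Ranks are ordered lexicographically, and non-edges have infinite rank. The rank of two clusters is the largest rank of a pair with one point in each.

A *clique run* starts from singletons and merges a pair of least rank, with arbitrary ties, for as long as that rank is finite. Its clusters are cliques, and the ranks of its merges never decrease. Weights play no role in it. A program has *local height at most $h_0$* if all clusters of all its clique runs have height at most $h_0$.

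For distinct integers $i,j\ge0$, let $\mathrm{lev}(i,j)$ be the least $r$ with $\lfloor i/2^r\rfloor=\lfloor j/2^r\rfloor$.

**Lemma 1.** *Let clusters $X_i$ of height at most $h'$ have distinct indices in $[0,2^L)$. Suppose the rank of $X_i$ and $X_j$ is a strictly increasing function of $\mathrm{lev}(i,j)$. Then merging them by least rank produces one cluster of height at most $h'+L$.*

*Proof.* By induction on $r$, after the merges of level at most $r$ the clusters are the unions of the $X_i$ with a common value of $\lfloor i/2^r\rfloor$. Each such union has at most one partner at level $r+1$, so each level adds at most one to the height. ∎

A *gadget* has its own points and its own slot. Some of its points are inputs and others are outputs. A point has *value* 1 if it is *free*, meaning that it is a singleton cluster, and value 0 otherwise. This encoding is familiar from greedy matching (Mayr and Subramanian, 1992). Inputs are read just before the gadget's slot and outputs just after it.

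**Wires.** To connect an output $o$ to an input $u$ of a later gadget, add a point $w$ and a new slot between those of the two gadgets. This slot has the edge $ow$ at step 1 and the edge $wu$ at step 2. Each input has exactly one wire, and each output at most one.

If $o$ is free, it merges with $w$. Then $u$ stays free, since it is not adjacent to $o$. If $o$ is not free, its cluster contains a non-neighbor of $w$, so $w$ merges with $u$. Thus the wire copies the value. The points $w$ and $u$ have no common neighbor, so *an input of value 0 takes no further part in the clique run*. A gadget's own points other than its inputs are free when its slot begins.

**Logic.** We use three gadgets.

1. CONST has an output $o$ and one other point. They are joined at step 1 exactly when the desired constant is 0.
2. NOR has inputs $u,u'$ and an output $o$, with edges $uo$ at step 1 and $u'o$ at step 2. The output stays free exactly when both inputs are 0. Omitting $u'$ gives NOT.
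3. SPLIT has an input $u$, outputs $o,\bar o$, and two other points $v,v'$. Its edges are $uv$ at step 1, $vv'$ at step 2, $v'\bar o$ at step 3, and $ov,ov'$ at step 4. If $u$ is free, the clusters $\{u,v\}$ and $\{v',\bar o\}$ form, and $o$ can join neither. Otherwise $\{v,v'\}$ forms, $\bar o$ cannot join it, and $o$ does. So $o$ carries the input and $\bar o$ its negation.

SPLIT and NOT together duplicate a value. Hence a Boolean circuit with $c$ gates and wires can be evaluated with $O(c)$ points and clusters of height at most 2.

**Gathering.** Two later gadgets begin as follows. They have *positions* $0,\dots,a-1$. Each position holds one point or two non-adjacent points. Exactly one point per position is free, and the other, if present, is an input of value 0. Points at different positions $i,j$ are joined at step $\mathrm{lev}(i,j)$. By Lemma 1, after step $L=\lceil\log a\rceil$ the free points form one cluster $Q$ of height at most $L$.

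To give a position the bit $b$, we use two inputs $u_0,u_1$ and feed them $1-b$ and $b$ from a SPLIT. Then $Q$ contains $u_b$.

**Result.** We wire one designated output $o$ to a final gadget with one input and no edges. The *result* is the value of $o$. If $w$ is the middle point of this wire, the result is 1 exactly when $\{o,w\}$ becomes a cluster.

Wire edges lie in no triangle, so programs assembled in this way satisfy Definition 3.

## 4 Theoretical Results

We first show that every blocking linkage executes clique programs. We then determine the number of rounds needed by test algorithms, and finally consider algorithms that pay for their computation.

### 4.1 Proof of Correctness

Take a program of local height at most $h_0$ and any $n\ge2N$. Add $n-N$ points called *anchors*, numbered from 0. They will keep the top of the dendrogram balanced.

Refine the infinite rank into ranks $\infty_1<\infty_2<\cdots$. An anchor and a program point have rank $\infty_1$. Two non-adjacent program points have rank $\infty_2$. Anchors $i$ and $j$ have rank $\infty_{2+\mathrm{lev}(i,j)}$. Set

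$$H=h_0+1+\lceil\log n\rceil,\quad \Lambda=n^{2H},\quad K=4\Lambda^2,\quad M=K^{\sigma+1},\quad F=(m+1)M,$$

and define

$$d(a,b)=\begin{cases}\tau M+\theta K^s&\text{for an edge of rank }(\tau,s)\text{ and weight }\theta,\\ FK^j&\text{for a pair of rank }\infty_j.\end{cases}\tag{3}$$

**Theorem 2.** *For every blocking linkage, every run of HAC on (3) begins with a complete clique run of the program, and its dendrogram has height at most $H$.*

*Proof.* The main idea is that on shallow clusters a blocking linkage is close to complete linkage. Let $D(A,C)$ be the maximum of $d$ over $A\times C$.

**Lemma 3.** *Let $A$ and $C$ be clusters present together in a run. Let $\mu$ be at most every dissimilarity between two points of $A\cup C$, and put $r=h(A)+h(C)$. Then*

$$n^{-r}(D(A,C)-\mu)\le W(A,C)-\mu\le n^{r}(D(A,C)-\mu).$$

*Proof.* We use induction on $|A|+|C|$. Equality holds for two singletons. Otherwise let $A$ be the cluster formed later, from $A_1$ and $A_2$, and let $x,y,z$ be the values in (1) at that merge. The hypothesis for $A_1,A_2$ gives $z\ge\mu$, so $\mu\le z\le x\le y$. We have

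$$W(A,C)-\mu=(1-p)(x-\mu)+p(y-\mu)+q(x-z).$$

This lies between $(y-\mu)/n$ and $2(y-\mu)$. By the hypothesis for $A_1,C$ and for $A_2,C$, the number $y-\mu$ is within a factor $n^{r-1}$ of $\max_i D(A_i,C)-\mu=D(A,C)-\mu$. ∎

Call a sequence of $n-1$ merges on all the points *ideal* if each merge joins a pair of least rank. An ideal sequence begins with a complete clique run. After it, any two program clusters have rank $\infty_2$. The merges of rank $\infty_1$ then give each program cluster exactly one anchor, since there are at least $N$ anchors. Now every cluster contains exactly one anchor, and the anchors determine all ranks. By Lemma 1, the final height is at most $H$.

It remains to show that every run of HAC is ideal. Suppose its merges so far are a prefix of an ideal sequence. Then all current clusters have height at most $H$. Consider two of them, $A$ and $C$.

If their rank is $(\tau,s)$, the clique run has not ended, so $A\cup C$ is a clique. All its edges have slot $\tau$. Lemma 3 with $\mu=\tau M$ gives

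$$\tau M+K^s/(2\Lambda)\le W(A,C)\le\tau M+\tfrac32\Lambda K^s.$$

If their rank is $\infty_j$, Lemma 3 with $\mu=0$ gives

$$FK^j/\Lambda\le W(A,C)\le FK^j\Lambda.$$

Since $K=4\Lambda^2$ and $\frac32\Lambda K^\sigma<M$, these intervals are disjoint and ordered by rank. So the next merge also has least rank. ∎

In particular, the result of the program can be read from the dendrogram by checking whether two designated points are siblings.

### 4.2 Round bounds

We begin with the lower bound.

**Theorem 4.** *Consider average or Ward's linkage, $n$ sufficiently large, and $3\log n\le h\le n$. A $(P,\Delta)$-test algorithm that is correct with probability at least $2/3$ on every $n$-point input of height at most $h$ needs*

$$\Omega\!\left(\frac{\sqrt{nh}}{\log(2P\Delta+1)}\right)$$

*rounds on such inputs in the worst case.*

We construct a line of inputs along which the answer changes $2^{\Omega(\sqrt{nh})}$ times. Deriving parallel lower bounds from such breakpoints is the method of Mulmuley (1999). Exponentially many dendrograms along a one-parameter family of linkages appear in Balcan et al. (2017). Here the linkage is fixed and the height is limited.

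A cluster that holds the leading binary digits of a number can find the next digit with one merge. After about $h$ digits it becomes too tall, so we copy the known digits to fresh points and gather them into a new shallow cluster. Finding $k$ digits then costs $O(k^2/h)$ points.

*Proof.* Let $\lambda=\sum_{i=1}^k b_i2^{k-i}$ with $b_i\in\{0,1\}$. For $j+g\le k$, we build a gadget DIGITS that receives $b_1,\dots,b_j$ and returns $b_{j+1},\dots,b_{j+g}$.

**The gadget.** Position 0 holds one point $e$. Each position $i\in\{1,\dots,j+g\}$ holds two non-adjacent points $u_{i,0},u_{i,1}$. For $i\le j$ these are inputs carrying the $i$th bit. Steps 1 to $L=\lceil\log(j+1)\rceil$ gather positions $0,\dots,j$ into $Q$.

For $i=j+1,\dots,j+g$ in turn, we add two more steps:

* (a) Join both points at position $i$ to every point at every earlier position.
* (b) For $b=0,1$, join $u_{i,b}$ to a new point $o_{i,b}$.

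The outputs are the points $o_{i,1}$.

Consider any clique run. Before step (a) for $i$, inductively, $Q$ contains one point from each earlier position. Any other point at an earlier position is an input of value 0 or lies in a cluster $\{u_{i',b},o_{i',b}\}$. Neither kind can merge again. So exactly one of $u_{i,0},u_{i,1}$ joins $Q$ at step (a).

At step (b), the other one merges with its point $o_{i,b}$. Nothing joins $Q$ at this step, because $o_{i,0}$ and $o_{i,1}$ are not adjacent to $e$. Thus $o_{i,1}$ has value 1 exactly when $u_{i,1}$ joined $Q$. The height of $Q$ never exceeds $L+g$.

**The weights.** A clique run may make either choice at step (a). The weights decide which one HAC makes. Put $\theta=1+\phi/2^{k+2}$, where for $j<i\le j+g$ and $1\le i'<i$,

$$\phi(u_{i,1},e)=2^{k-i+1}-2\lambda-1,\qquad \phi(u_{i,1},u_{i',1})=2^{k-i'+1},$$

and $\phi=0$ on all other edges. Since $|\phi|\le2^{k+1}$, the weights lie in $[1/2,3/2]$.

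Suppose $Q=\{e,u_{1,b_1},\dots,u_{i-1,b_{i-1}}\}$. All edges from $Q$ to position $i$ have the same rank. By (2) and (3), for both linkages, $W(Q,\{u_{i,1}\})-W(Q,\{u_{i,0}\})$ is a positive multiple of

$$\sum_{v\in Q}\phi(u_{i,1},v)=2\Big(2^{k-i}-\sum_{i'\ge i}b_{i'}2^{k-i'}\Big)-1.$$

This is negative if $b_i=1$ and positive if $b_i=0$. So HAC adds $u_{i,b_i}$ to $Q$. By induction, the gadget returns the correct digits.

**The program.** Let $k=Tg$, and use $T$ gadgets with $j=0,g,\dots,(T-1)g$. Before each one, duplicate every known digit. One copy goes to the gadget and the other is passed on. The result is $b_k$.

This uses $N\le cTk=cT^2g$ points, for an absolute constant $c\ge1$. The local height is at most $g+\lceil\log n\rceil$. Choose

$$g=\lfloor h/(4c)\rfloor,\qquad T=\lfloor\sqrt{n/(2cg)}\rfloor.$$

For large $n$ we have $g,T\ge1$, $N\le n/2$ and $k=\Omega(\sqrt{nh})$. By Theorem 2, the height is at most $g+2\log n+3\le h/4+2h/3+3\le h$.

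We obtain inputs $d_\lambda$ for $\lambda=0,\dots,2^k-1$. Their entries are affine functions of $\lambda$, and two fixed points are siblings exactly when $\lambda$ is odd.

**Counting.** Fix the random choices of an algorithm with $R$ rounds. On $d_\lambda$, each test is a polynomial in $\lambda$ that is identically zero or has at most $\Delta$ roots. So each round splits a block of consecutive integers with a common history into at most $2P\Delta+1$ such blocks.

The output is constant on each final block. On a block of $\ell$ integers it is therefore correct for at most $(\ell+1)/2$ of them. For a uniformly random $\lambda$, the success probability is at most

$$\frac12+\frac{(2P\Delta+1)^R}{2^{k+1}}.$$

This bound survives averaging over the random choices. Hence $(2P\Delta+1)^R\ge2^k/3$. ∎

With polynomially many linear tests per round, the bound is $\Omega(\sqrt{nh}/\log n)$.

The theorem also covers a PRAM with polynomially many processors that adds, subtracts and multiplies, provided the dissimilarities affect control flow and addresses only through comparisons. In $R$ steps its tests have degree at most $2^R$. Thus $R(R+\log n)=\Omega(\sqrt{nh})$, and $R=\Omega((nh)^{1/4})$.

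#### 4.2.1 A matching algorithm

For linear tests, the dependence of Theorem 4 on both $n$ and $h$ is optimal up to the logarithmic factor.

**Theorem 5.** *For average and Ward's linkage, there is an $(O(n^6\log^2n),1)$-test algorithm that is always correct and takes $O(\sqrt{nh})$ expected rounds on inputs of height at most $h$. It need not know $h$.*

*Proof.* Fix an order on pairs of sets for breaking ties, and call the resulting run the true run. For an integer $\kappa$, call a set *small* if it has at most $\kappa$ points. The following lemma adapts the point location method of Kane, Lovett and Moran (2017).

**Lemma 6.** *In at most $4\kappa+2$ expected rounds of $O(n^6\log^2n)$ linear tests, one can learn the sign of $W(A,B)-W(A',B')$ for all pairs $A,B$ and $A',B'$ of disjoint nonempty small sets.* [Proof in the supplementary material.]

With these signs known, we advance the true run by *speculative rounds*. Start from the current partition $\mathcal C_0$. Repeatedly merge the closest pair of small clusters, using the fixed order for ties, until at most one small cluster is left. This needs no tests, and it gives partitions $\mathcal C_0,\mathcal C_1,\dots$ containing fewer than $2n$ distinct clusters.

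One round of $O(n^4)$ tests now finds the overall closest pair in every $\mathcal C_i$. If that pair consists of small clusters, it is the pair we merged. So the true run follows our sequence until the first partition whose closest pair includes a cluster that is not small. We advance to that partition and perform that merge. If there is no such partition, the run is finished.

Every speculative round except possibly the last thus creates a cluster with more than $\kappa$ points. Clusters of equal height are disjoint, so the dendrogram has at most $hn/\kappa$ such clusters. Hence $hn/\kappa+1$ speculative rounds finish the run.

For $\kappa=1,2,4,\dots$, apply Lemma 6 and then perform $\kappa$ speculative rounds. The run finishes no later than the first $\kappa\ge\sqrt{nh}+1$. The expected total is $O(\sqrt{nh})$ rounds. ∎

### 4.3 Runtime analysis

At logarithmic height, Theorem 5 improves RAC's $\Omega(n)$ rounds to $O(\sqrt{n\log n})$, but its computation between rounds is superpolynomial. Theorem 4 also has a limitation: it needs long numbers, since $b$ rounds of tests can read $b$-bit integers outright. We now consider short numbers and polynomial work, with bit operations allowed.

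Our sequential model is the word RAM with a fixed program and a constant number of registers. For a computation of $t$ steps, words have $\omega=\Theta(\log t)$ bits. Memory is initially zero, apart from an input of at most $t$ words. Register instructions have Boolean circuits constructible in time $\mathrm{poly}(\omega)$, as the usual arithmetic and bit instructions do.

**Theorem 7.** *Given a word RAM, its input and a time bound $t$, one can construct a dissimilarity matrix on $n=t\cdot\mathrm{polylog}\,t$ points, in polynomial work and polylogarithmic depth, with the following properties.*

* *(i) Its entries are integers of $O(\log^3n)$ bits.*
* *(ii) For every blocking linkage, its height is at most $\log n+\log\log n+4$.*
* *(iii) In every run of every blocking linkage, two designated points are siblings exactly when the RAM accepts within $t$ steps.*

*Consequently, suppose that for some blocking linkage and some $0<\epsilon<1$, HAC on inputs with these bounds on entries and height takes polynomial work and depth $O(n^{1-\epsilon})$. Then the outcome of every $t$-step word RAM computation can be found with $\mathrm{poly}(t)$ work and depth $t^{1-\epsilon}\,\mathrm{polylog}\,t$.*

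This type of statement originates in the strict P-completeness of Condon (1994); see also Reinhardt (1997). The exponent is tight for the linkages of Table 1, since each of the $n-1$ merges takes polylogarithmic depth. The theorem also implies P-hardness at nearly minimum height.

The difficulty is random access. Simulating a memory access with a multiplexer circuit takes about $t$ gates, which would lead to $t^2$ points in total. We instead let a cluster spell out an address, so that its nearest neighbor is the addressed memory cell.

*Proof.* All weights are 1.

**Random access.** Add $2^\ell$ pairwise non-adjacent points called *cells*, indexed by $\ell$-bit addresses. They are shared by all copies of the following gadget, PROBE.

It has inputs $u_{i,0},u_{i,1}$ for $0\le i<\ell$, carrying the bits of an address $a$, and one output $o$. Steps 1 to $L=\lceil\log\ell\rceil$ gather the free inputs into $Q$. At step $L+1$, each $u_{i,b}$ is joined to all cells whose $i$th bit is $b$. At step $L+2$, the output is joined to all the inputs.

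A triangle contains at most one cell. If it contains one, its other two points are adjacent inputs, and so belong to the same PROBE. Thus Definition 3 still holds.

Cell $a$ is the only cell adjacent to all of $Q$, and there are two cases.

* If cell $a$ has not been probed before, it is free and joins $Q$. The output is not adjacent to it, so the output stays free.
* If it has been probed before, its cluster contains inputs of an earlier PROBE, which are not adjacent to $Q$. No cell joins $Q$, and the output does.

So PROBE returns 1 exactly on the first use of an address. It has $O(\ell)$ points of its own, and its cluster has height at most $L+1$.

**Single-use records.** We store numbered records of $O(\log t)$ bits. A cell address consists of a record number and a bit position. Record 0 is a dummy.

To write a record, we make one probe per bit. It goes to that bit's cell if the bit is 1, and to a dummy cell otherwise. To read a record, we probe each of its cells and negate the answers. If its number is 0, we replace the answers by zeros. This is correct provided each other record is written at most once and read at most once, after it is written.

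**General memory.** Precede the computation with $t$ steps that store its input. We may assume that each of the $2t$ steps computes an address, reads the word there, updates the registers and program counter, and writes a word back to that address.

Represent memory by a binary trie of depth $\omega$, with one record per node. A leaf stores a word. An inner node stores the numbers of its two children, where 0 denotes an all-zero subtree. Initially the root has number 0.

We update the trie by path copying (Driscoll et al., 1989). A step reads the $\omega+1$ records on the path to its address. It then writes a replacement path, using $\omega+1$ new numbers reserved for this step. Each new inner node points to the new node below it and to the old child off the path. The top of the new path becomes the root.

By induction, the nonzero records reachable from the root form a trie representing the current memory, and each has been written but not read. Indeed, a step reads only the old path, and that path then becomes unreachable. So the single-use condition holds.

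**Size.** There are $O(t\log t)$ records and hence $2^\ell=O(t\log^2t)$ cells. Each RAM step uses a fixed sequence of $O(\log^2t)$ probes, connected by Boolean circuits of polylogarithmic size. Only the registers, program counter and root number pass to the next step. Thus $N=t\cdot\mathrm{polylog}\,t$. The result of the program is the acceptance bit.

Apply Theorem 2 with $n=2N$ and $h_0=\lceil\log\ell\rceil+1\ge2$. This gives (iii). Since $\ell\le\log n$, it also gives (ii). We have $m\le N$, $\sigma=O(\log\log n)$ and $\log K=O(\log^2n)$. The largest entry is at most $(m+1)K^{\sigma+3+\lceil\log n\rceil}$, which gives (i).

Apart from the cells, the program repeats blocks of polylogarithmic size, one kind for loading and one for computing. The copies differ only in their constants. So each entry of (3) can be computed in polylogarithmic time from its two indices and the RAM's input. Computing all entries in parallel, and then running the supposed HAC algorithm, proves the last claim. ∎

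### 4.4 Nearly stable trees

Sumengen et al. call an average-linkage tree stable if $W(A,X\setminus A)<W(A,B)$ for all disjoint nodes $X,Y$ and all nonempty $A\subsetneq X$, $B\subseteq Y$. On such trees RAC takes exactly $h$ rounds. Our lower bounds show that this condition tolerates almost no multiplicative slack.

**Theorem 8.** *Theorems 4 and 7 remain true for inputs that are Euclidean distance matrices, and also squared Euclidean distance matrices, with all dissimilarities within a factor $1+1/(3n)$. With average linkage, these inputs satisfy $W(A,X\setminus A)<(1+1/n)\,W(A,B)$ for all sets as above.* [Proof in the supplementary material.]

## 5 Conclusion

We have shown that the gap between height and rounds found by Sumengen et al. belongs to HAC itself. For average and Ward's linkage, the number of rounds of linear comparisons is $\sqrt{nh}$ up to a logarithmic factor. With polynomial work, RAC's worst-case exponent is optimal even on nearly balanced dendrograms, unless every sequential algorithm can be sped up polynomially. The logarithmic gap remains open. Our inputs are full matrices, and we have not determined the corresponding exponents in fixed dimension.

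## Supplementary material

### Proof of Lemma 6

A set $S$ of linear forms *infers* a form $f$ at $d$ if the following holds: whenever $d'$ gives the same signs as $d$ to all forms in $S$ and all their pairwise differences, it also gives the same sign to $f$. Enlarging $S$ preserves this property.

We use Theorem 1.6 of Kane, Lovett and Moran (2017, arXiv numbering). For integer forms in $D$ variables with coefficient $\ell_1$-norm at most $B\ge2$, there is a number $u=O(D\log B)$ with the following property. At every point, every set of at least $u$ such forms contains one that is inferred by the others.

There are at most $n^\kappa$ nonempty small sets, so we need the signs of at most $n^{4\kappa}$ forms. By (2), clearing denominators makes them integer forms of norm $n^{O(1)}$ in $\binom n2$ variables. Thus $u=O(n^2\log n)$.

Let $U$ be the set of forms whose signs are still unknown. In each round, draw $un$ forms independently and uniformly from $U$. Test them and their pairwise differences, and delete from $U$ every form they infer. This takes $O(n^6\log^2n)$ tests, and every inferred sign is correct.

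In any sequence of these forms, fewer than $u$ entries fail to be inferred by the remaining entries. Such entries are distinct, and $u$ of them would contradict the cited theorem. Apply this to the sample together with one more uniform draw from $U$. By symmetry, the extra draw fails to be inferred with probability at most $u/(un+1)<1/n$.

So each round divides the expected size of $U$ by at least $n$. After $r$ rounds, $U$ is nonempty with probability at most $n^{4\kappa-r}$. The expected number of rounds is at most

$$\sum_{r\ge0}\min(1,n^{4\kappa-r})\le4\kappa+2.\qquad∎$$

### Proof of Theorem 8

By (1), adding a constant $\mu$ to every dissimilarity adds $\mu$ to every linkage value, so the runs are unchanged. Take $\mu=3nFK^{2+\lceil\log n\rceil}$, which is at least $3n$ times every entry of (3). It does not depend on $\lambda$ in Theorem 4, and it has $O(\log^3n)$ bits in Theorem 7. Both proofs therefore apply to the shifted matrix $d'$.

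The dissimilarities in $d'$, and hence all average-linkage values, lie in $[\mu,(1+1/(3n))\mu]$. This gives the stated inequality.

By Schoenberg (1935), a symmetric matrix $E$ with zero diagonal consists of squared Euclidean distances exactly when $c^\top Ec\le0$ for all $c$ with $\sum_ic_i=0$. Both $d'/\mu$ and its entrywise square have off-diagonal entries $1+\eta_{ij}$ with $0\le\eta_{ij}\le1/n$. For either matrix and any such $c$,

$$c^\top Ec=-\|c\|_2^2+\sum_{i\ne j}\eta_{ij}c_ic_j\le-\|c\|_2^2+\frac{\|c\|_1^2}{n}\le0.\qquad∎$$
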